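# The complexity of predicting the canonical dual algorithm for linearly constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical dual algorithm of Xing, Fang, Sheu and Wang is a proximal point method, and on linear programs it is the projected gradient method. We study how hard it is to tell where this algorithm ends, for binary-encoded rational data and exact arithmetic. For linear programs, deciding the sign of a coordinate of the final point is EXPTIME-complete. For convex quadratic programs, approximating the limit is PSPACE-complete. For concave quadratic objectives of rank one, deciding whether the algorithm ends at a global minimizer is EXPTIME-hard, and deciding whether a random start in a given cube does so with positive probability is NEXPTIME-hard. The EXPTIME bounds exclude polynomial-time prediction without any unproved hypothesis. The upper bounds concern a constant parameter. The hard instances work for all parameter sequences with $\lambda_k\ge1$ and $\sum_k1/\lambda_k=\infty$.

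*Keywords:* Quadratic programming; Canonical duality theory; Proximal point method; Computational complexity

## 1. Introduction

Consider the problem

$$\min\ p(x)=\tfrac12x^TQx+f^Tx\quad\text{s.t.}\quad x\in P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

where $Q$ is symmetric and all data are rational numbers written in binary. Throughout, $P$ is nonempty and $p$ is bounded below on $P$.

Xing, Fang, Sheu and Wang [22] proposed an iterative canonical-duality-based algorithm (ICDA) for this problem. Its outcome is determined by a parameter $\bar\lambda$ and a starting point, which may be infeasible. They drew starting points at random from a cube in the hope of reaching a global minimizer. On one example this succeeded in every trial with one cube and in no trial with another. How the outcome depends on the start and the parameter was left open.

ICDA is an instance of the proximal point method [20]. Cuong, Lim and Yen [9] showed that the same iteration converges R-linearly to a Karush–Kuhn–Tucker (KKT) point, but this does not identify the point. The hardness of problem (1) itself is well understood. Global minimization is NP-hard with one negative eigenvalue [19]. Finding a local minimizer is NP-hard [2]. Finding a KKT point is CLS-complete [11], even with two negative eigenvalues [8]. None of these results applies to convex programs.

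Predicting a specific algorithm can be harder than solving its input. Following Disser and Skutella [10] and Adler, Papadimitriou and Rubinstein [1], Fearnley and Savani [12] proved that predicting the simplex method with Dantzig's rule is PSPACE-complete. Chatziafratis, Roughgarden and Wang [7] proved PSPACE-hardness for online gradient descent, where the loss changes from step to step. We know of no such result for the proximal point or projected gradient method on one fixed convex program. These iterations are nonexpansive, so they can never enlarge the distance between two encoded states of a computation.

We prove the following, where the completeness statements refer to a constant parameter $\bar\lambda$.

- If $Q=0$, deciding the sign of a coordinate of the final point is EXPTIME-complete. So is deciding whether a given constraint ever becomes active (Theorem 2).
- If $Q$ is negative semidefinite of rank one, deciding whether ICDA ends at a global minimizer is EXPTIME-hard. Deciding whether a random start in a given cube has a positive chance of success is NEXPTIME-hard (Theorem 3).
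- If $Q\succeq0$, approximating the limit is PSPACE-complete, and it is already hard for $Q=0$ (Theorem 4).

The lower bounds persist under every parameter rule with $\lambda_k\ge1$ and $\sum_k1/\lambda_k=\infty$. They come from one construction: a linear program of polynomial size on which ICDA exactly executes a prescribed, exponentially long sequence of projections onto half-spaces.

Section 2 recalls the iteration and proves the upper bounds. Section 3 gives the construction, and Section 4 derives the lower bounds from it. Section 5 discusses consequences and limitations.

## 2. The canonical dual iteration

At the point $x^k$, ICDA finds a maximizer $\sigma^k\ge0$ of the canonical dual function with a fixed $\bar\lambda>\max\{0,-\lambda_{\min}(Q)\}$, and sets

$$x^{k+1}=x^k-(\bar\lambda I+Q)^{-1}(f+Qx^k+A^T\sigma^k).$$

The relations satisfied by this step, system (19) of [22], are the KKT conditions of the strictly convex program

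$$x^{k+1}=\arg\min\Big\{p(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\ \Big|\ x\in P\Big\}\tag{2}$$

with $\lambda_k=\bar\lambda$. Writing $h_k=1/\lambda_k$, we therefore have

$$\big\langle h_k\nabla p(x^{k+1})+x^{k+1}-x^k,\ x'-x^{k+1}\big\rangle\ge0\quad\text{for all }x'\in P.\tag{3}$$

The algorithm stops when $x^{k+1}=x^k$. For $Q=0$, the point $x^{k+1}$ is the projection of $x^k-h_kf$ onto $P$. We also allow $\lambda_k$ to vary, and call a run *admissible* if $\lambda_k\ge1$ for all $k$ and $\sum_kh_k=\infty$.

A quantity is called *exponential* if it is at most $2^{\mathrm{poly}}$ in the input size. For the complexity classes, see [18]. We use two standard facts. Convex quadratic programs can be solved exactly in polynomial time [17]. The distance from a point to the solution set of a consistent rational linear system is at most a constant times its largest constraint violation (Hoffman's bound [15]), and by Cramer's rule this constant is exponential.

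The next lemma combines well-known estimates [13,14,20] with bounds on bit sizes.

**Lemma 1.** *Let $Q\succeq0$, and let $x^0$ and $\lambda_k\equiv\bar\lambda>0$ be rational.*

(a) *The iterates converge. A point within distance $\delta$ of the limit can be computed in space polynomial in the input size and $\log(1/\delta)$.*

(b) *If $Q=0$, ICDA stops, and all its iterates can be computed exactly in exponential time.*

**Proof.** Let $X^*$ be the optimal set, let $x^*\in X^*$ have polynomial size, and put $\rho=\|x^0-x^*\|$. For $x\in P$, both terms on the right of

$$\Delta(x):=p(x)-p(x^*)=\nabla p(x^*)^T(x-x^*)+\tfrac12(x-x^*)^TQ(x-x^*)$$

are nonnegative. Thus $X^*$ is cut out of $P$ by $\nabla p(x^*)^T(x-x^*)=0$ and $Q(x-x^*)=0$. Since $\|Qu\|^2\le\|Q\|\,u^TQu$, Hoffman's bound gives an exponential $H$ with

$$\operatorname{dist}(x,X^*)\le H\big(\Delta(x)+\sqrt{\Delta(x)}\big)\quad\text{for }x\in P.$$

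If $Q=0$, the square root can be omitted.

For $x'\in X^*$, convexity and (3) give

$$\begin{aligned}\Delta(x^{k+1})&\le\bar\lambda\langle x^k-x^{k+1},x^{k+1}-x'\rangle\\&=\tfrac{\bar\lambda}{2}\big(\|x^k-x'\|^2-\|x^{k+1}-x'\|^2-\|x^{k+1}-x^k\|^2\big).\end{aligned}\tag{4}$$

The values $\Delta(x^k)$ do not increase for $k\ge1$, so summing yields $\Delta(x^k)\le\bar\lambda\rho^2/(2k)$. By (4), the distance to each point of $X^*$ does not increase either. Hence the iterates converge, and the limit is within $2\operatorname{dist}(x^k,X^*)$ of $x^k$. This is at most $\delta/2$ for an exponential $k$.

The map (2) is nonexpansive when $Q\succeq0$. We may therefore perform $k$ steps and round each result with error at most $\delta/(2k)$. This takes polynomial space and proves (a).

Now let $Q=0$, and take for $x'$ the point of $X^*$ nearest to $x^{k+1}$. If $x^{k+1}\notin X^*$, the first line of (4) gives $\|x^{k+1}-x^k\|\ge1/(\bar\lambda H)$. The squared step lengths sum to at most $\rho^2$, so there are at most $(\bar\lambda H\rho)^2$ such steps.

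Each step projects $x^k-f/\bar\lambda$ onto the affine hull of a face of $P$. This is an affine map with coefficients of polynomial size, so the common denominator of the iterate gains polynomially many bits per step. This proves (b). $\square$

## 3. A simulation scheme

A *projection program* consists of nonzero vectors $a_1,\dots,a_q\in\mathbb Z^D$, an integer $J\ge1$ in binary, and a Boolean circuit computing a map $l:\{1,\dots,J\}\to\{0,\dots,q\}$. Let $\Pi_l$ be the projection onto $\{y\mid a_l^Ty\le0\}$, and let $\Pi_0$ be the identity. The program computes the map

$$\Pi=\Pi_{l(J)}\circ\cdots\circ\Pi_{l(1)}.$$

We first build a polytope with a long path of edges, which will serve as a clock. Take the least $d\ge1$ with $T:=2^{d+1}-1\ge3J$. For $0\le j\le T$ and $1\le l\le q$, put

$$\gamma_l(j)=\begin{cases}0&\text{if }j\in\{3i-2,3i-1\}\text{ and }l=l(i)\text{ for some }1\le i\le J,\\1&\text{otherwise.}\end{cases}$$

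The construction adapts the repeated folding of Ben-Tal and Nemirovski [5] and uses Balas's formulation for a union of polytopes [3]. Splitting a grid into shifted subgrids in order to extract bits is also used in [11].

**Lemma 2.** *In polynomial time one can construct an integer linear system defining a polytope $W$, whose coordinates include $t,z,g_1,\dots,g_q$, with points $\Gamma(0),\dots,\Gamma(T)\in W$ such that:*

(a) *$\Gamma(j)$ is computable in polynomial time and has $t=j$, $z=j^2$ and $g=\gamma(j)$.*

(b) *On $W$ we have $0\le g_l\le1$ and $0\le t\le T$, and $t=0$ only at $\Gamma(0)$.*

(c) *For $0\le j<T$, the function $E_j=z-(2j+1)t+j(j+1)$ is nonnegative on $W$ and vanishes exactly on the segment $[\Gamma(j),\Gamma(j+1)]$.*

**Proof.** Fix a parity $\pi\in\{0,1\}$ and put $c=\pi+2^d-1$. Impose $r_0=Z_0=0$ and, for $1\le i\le d$,

$$r_i=u_i-v_i,\qquad u_i+v_i=r_{i-1}+2^{i-1},\qquad Z_i=Z_{i-1}+2^ir_{i-1}+4^{i-1},$$

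$$u_i\ge\beta_i\ge0,\qquad v_i\ge1-\beta_i\ge0.$$

Set $t=r_d+c$ and $z=Z_d+2cr_d+c^2$. Induction gives $|r_i|\le u_i+v_i\le2^i-1$. So all variables are bounded and $0\le t\le T$.

Let $j\in\{0,\dots,T\}$ have parity $\pi$. Define $\bar r_d=j-c$ and $\bar r_{i-1}=|\bar r_i|-2^{i-1}$. For $i\ge1$ the number $\bar r_i$ is odd with $|\bar r_i|<2^i$, and $\bar r_0=0$. Let $\bar\beta_i=1$ if $\bar r_i>0$, and $\bar\beta_i=0$ otherwise. Taking $u_i,v_i$ to be the positive and negative parts of $\bar r_i$, and $Z_i=\bar r_i^2$, gives a solution with $t=j$ and $z=j^2$.

The bits $\bar\beta$ determine $j$ through $\bar r_i=(2\bar\beta_i-1)(\bar r_{i-1}+2^{i-1})$. Hence a polynomial-size circuit of AND and NOT gates computes $\gamma(j)$ from $\bar\beta$. Attach this circuit to the variables $\beta$, with a variable $\chi\in[0,1]$ for each gate. A NOT gate is written as $\chi=1-\chi'$, and an AND gate as

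$$\chi\le\chi',\qquad\chi\le\chi'',\qquad\chi\ge\chi'+\chi''-1.$$

Call the outputs $g$ and the resulting polytope $W_\pi$. When $\beta$ is integral, every gate variable is forced to its correct value. The solution above thus extends to a unique point $\hat w(j)\in W_\pi$.

Now let $s=j\pm\frac12$, $s_d=s-c$ and $s_{i-1}=|s_i|-2^{i-1}$. Then $|s_i-\bar r_i|=\frac12$ for all $i$, and $s_i$ has the sign of $\bar r_i$ for $i\ge1$. Let $\omega_i$ denote $v_i$ if $s_i>0$ and $u_i$ if $s_i<0$. Since $s_ir_i=|s_i|(u_i+v_i-2\omega_i)$, substitution gives

$$Z_i-2s_ir_i+s_i^2=Z_{i-1}-2s_{i-1}r_{i-1}+s_{i-1}^2+4|s_i|\omega_i.$$

Summing over $i$, we obtain on $W_\pi$

$$z-2st+s^2-\tfrac14=4\sum_{i=1}^d|s_i|\,\omega_i\ge0.\tag{5}$$

Equality holds exactly when all $\omega_i$ vanish. This forces $\beta=\bar\beta$ and $r=\bar r$, so it happens exactly at $\hat w(j)$.

Write $W_\pi=\{w_\pi\mid B_\pi w_\pi\le c_\pi\}$ and consider the system

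$$B_0w_0\le(1-\theta)c_0,\qquad B_1w_1\le\theta c_1,\qquad0\le\theta\le1.$$

Add coordinates $t,z,g$ equal to the sums of the corresponding coordinates of $w_0$ and $w_1$. The solution set is the convex hull of a copy of $W_0$ and a copy of $W_1$. Let $\Gamma(j)$ be the copy of $\hat w(j)$.

The function $E_j$ is the left side of (5) with $s=j+\frac12$. It is nonnegative on both copies. It vanishes only at $\Gamma(j)$ on one of them and only at $\Gamma(j+1)$ on the other. This gives (c).

Finally, add the inequality $z\le Tt$, which holds at every $\Gamma(j)$, and call the result $W$. If $t=0$, then $E_0=z\le0$, so the point is $\Gamma(0)$ by (c). $\square$

Extend $\Gamma$ to $[0,T]$ by linear interpolation. Put $\zeta(s)=z(\Gamma(s))$ and $E(w)=z(w)-\zeta(t(w))$. The function $\zeta$ is nonnegative and $2T$-Lipschitz. If $j\le t(w)\le j+1$, then $E(w)=E_j(w)\ge0$.

**Lemma 3.** *One can compute in polynomial time an integer $K\ge1$ such that $\Gamma$ is $K$-Lipschitz and, for all $w\in W$,*

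$$\|w-\Gamma(t(w))\|\le K\,E(w),\qquad\|w-\Gamma(0)\|\le K\,t(w).$$

**Proof.** Cramer's rule provides an exponential integer $K_0$ that bounds the diameter of $W$ and the common denominator of each vertex. In particular, $\Gamma$ is $K_0$-Lipschitz.

Let $j\le t(w)\le j+1$, and write $w$ as a convex combination of vertices. A vertex outside $[\Gamma(j),\Gamma(j+1)]$ has $E_j\ge1/K_0$, so such vertices have total weight at most $K_0E(w)$. Hence $\|w-\Gamma(s)\|\le K_0^2E(w)$ for some $s$. Since $t$ is a coordinate, also $|t(w)-s|\le K_0^2E(w)$. The first bound follows with $K=2K_0^3$. The same vertex argument with $t$ in place of $E_j$ gives the second. $\square$

Given $\bar y\in\mathbb Z^D$, set

$$R=\|\bar y\|_1+D,\quad M=4R\max_l\|a_l\|_1,\quad C=2MK,\quad N=5C^2,\quad L=4NT.$$

For $\varepsilon\in\{0,\,1/(8T+4)\}$, consider the following instance of (1) in $x=(y,w,\tau)\in\mathbb R^n$:

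$$\begin{aligned}\min\quad&Nz(w)-\tfrac L2\tau-\tfrac\varepsilon2y_D^2\\\text{s.t.}\quad&w\in W,\qquad\tau=L\,t(w),\qquad y\in[-3R,4R]^D,\\&a_l^Ty\le Mg_l(w),\qquad l=1,\dots,q.\end{aligned}\tag{6}$$

It has polynomial size and a bounded feasible set. Starting points are taken from the cube

$$X=\big(\bar y,\ \Gamma(0),\ -(L+nK+1)\big)+[-1,1]^n.$$

We call the last $q$ constraints *shutters*. A shutter with $g_l=1$ is *open*, and is then implied by the bounds on $y$. At each point $\Gamma(s)$ at most one shutter is not open, and at $\Gamma(0)$ and $\Gamma(T)$ all are open.

The linear part of the objective is at least $N\zeta(t)-L^2t/2$, which decreases in $t$. It is therefore minimized at $w=\Gamma(T)$.

The next lemma shows that the iterates follow the path, however short the steps are.

**Lemma 4.** *Let $x^+=(y^+,w^+,\tau^+)$ be obtained from $x=(y,w,\tau)$ by a step (2) on problem (6), with parameter $1/h\ge1$.*

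(a) *We have $(1-\varepsilon h)\|y^+\|\le\|y\|$.*

(b) *If $x\in X$, then $w^+=\Gamma(0)$.*

(c) *If $x$ is feasible, $w=\Gamma(s)$ and $\|y\|\le2R$, then $w^+=\Gamma(s^+)$, where $\min\{T,s+h/4\}\le s^+\le s+h$.*

**Proof.** Put $s^+=t(w^+)$.

(a) Inequality (3) with $x'=(0,w^+,\tau^+)$ gives $\|y^+\|^2-\varepsilon h(y_D^+)^2\le\langle y,y^+\rangle$.

(b) Use (3) with $x'=(y^+,\Gamma(0),0)$. We have $z(w^+)\ge0$ and $\tau\le-L-nK$. By Lemma 3,

$$\langle w^+-w,\Gamma(0)-w^+\rangle\le\|\Gamma(0)-w\|\,\|\Gamma(0)-w^+\|\le nKs^+.$$

Hence $0\le nKs^+-(L/2+nK)Ls^+$, which forces $s^+=0$.

(c) On the feasible set, the gradient of the quadratic term has norm at most $R$, and $R\le C$. Inequality (3) with $x'=x$ gives $\|x^+-x\|\le h(N+L/2+R)\le hL$. Looking at the coordinate $\tau$, we get $|s^+-s|\le h$. Also $\|y^+\|\le3R$ by (a).

We need a repair operation. Let $(y',w')$ be part of a feasible point with $\|y'\|\le3R$, and let $\sigma\in[0,T]$. Replace $w'$ by $\Gamma(\sigma)$. If some shutter is not open there, project $y'$ onto its half-space. This moves $y'$ by at most $M\|\Gamma(\sigma)-w'\|$. It does not increase the norm, because the half-space contains $0$. The new pair, together with $\tau=L\sigma$, is thus feasible, and it lies within $2M\|\Gamma(\sigma)-w'\|$ of the old pair.

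Write $v=(y,w)$, $v^+=(y^+,w^+)$ and $E=E(w^+)$. We use the repair three times.

First repair $v$ with $\sigma=s^+$, obtaining $\tilde v$ with $\|\tilde v-v\|\le Ch$. Put $\delta=\|\tilde v-v^+\|$. Inequality (3) with $x'=(\tilde v,\tau^+)$ gives

$$0\le-hNE+hR\delta+\langle v^+-v,\tilde v-v^+\rangle\le hR\delta+Ch\delta-\delta^2.$$

Therefore $\delta\le2Ch$ and $\|v^+-v\|\le3Ch$.

Next repair $v^+$ with $\sigma=s^+$. By Lemma 3, this moves it by at most $CE$. Now (3) gives

$$0\le-hNE+(hR+3Ch)\,CE\le-hC^2E.$$

So $E=0$ and $w^+=\Gamma(s^+)$.

Finally, if $s^+<T$, repair $v^+$ with some $\sigma\in(s^+,T]$. This moves it by at most $C(\sigma-s^+)$. Dividing (3) by $\sigma-s^+$, we obtain

$$0\le h(2NT+4C^2)-hL^2/2+L^2(s^+-s).$$

As $2NT+4C^2\le L^2/4$, it follows that $s^+-s\ge h/4$. $\square$

**Theorem 1.** *For every admissible run on problem (6) with $x^0\in X$, there are numbers $0=s_1<s_2<\dots<s_{\bar k}=T$ such that $x^k=(y^k,\Gamma(s_k),Ls_k)$ for $1\le k\le\bar k$. Say that $k$ belongs to phase $i\in\{1,\dots,J\}$ if $3i-3<s_k\le3i$.*

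(a) *For $1\le k\le\bar k$, the vector $y^k$ minimizes*

$$-\tfrac\varepsilon2y_D^2+\tfrac{\lambda_{k-1}}2\|y-y^{k-1}\|^2.$$

*In a phase $i$ with $l(i)\ne0$, the minimum is over a single half-space $a_{l(i)}^Ty\le c_k$ with $c_k\ge0$, and $c_k=0$ at least once in that phase. For all other $k$, it is over $\mathbb R^D$.*

(b) *If $\varepsilon=0$, the run stops at $x^{\bar k}$, and $y^{\bar k}=\Pi(y^0)$.*

**Proof.** We have $\|y^0\|\le R$. By Lemma 4(a,b), $s_1=0$ and $\|y^1\|\le2R$.

Suppose that $x^1,\dots,x^k$ have the stated form, with $y$-parts of norm at most $2R$ and with $s_k<T$. Lemma 4(c) gives the form of $x^{k+1}$. It also gives $h_1+\dots+h_{k-1}\le4T$, so that $h_0+\dots+h_k\le4T+2$. By Lemma 4(a),

$$\|y^{k+1}\|\le\frac{R}{1-\varepsilon(4T+2)}\le2R.$$

The induction thus continues until $s_k=T$, which must happen because $\sum h_k=\infty$.

Fix $w=w^k$ and $\tau=\tau^k$ in the step that produces $x^k$. Then $y^k$ minimizes the strictly convex function in (a) over the box, intersected with the one shutter, if any, that is not open. Since $y^k$ is interior to the box, the box can be dropped. In phase $i$ only shutter $l(i)$ can fail to be open, and we put $c_k=Mg_{l(i)}(w^k)$. The increments of $s_k$ are at most $1$, so some $s_k$ lies in $[3i-2,3i-1]$, where $c_k=0$. This proves (a).

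Let $\varepsilon=0$ and $a=a_{l(i)}$. Each step of phase $i$ keeps the component of $y$ orthogonal to $a$ and replaces $a^Ty$ by $\min\{a^Ty,c_k\}$. The whole phase therefore applies $\Pi_{l(i)}$. All other steps leave $y$ unchanged. Finally, $x^{\bar k}$ is optimal, so the run stops there. $\square$

## 4. Hard instances

It remains to write projection programs that perform hard computations. Projection onto a hyperplane through $0$ is the composition of the projections onto its two half-spaces, so we may use it freely.

A *scheme* is a straight-line program whose instructions form $\alpha+\beta$, $-\alpha$, $\alpha/2$ or $\alpha_+=\max\{\alpha,0\}$ from inputs and earlier values. The map it computes is Lipschitz and positively homogeneous.

**Lemma 5.** *Let a scheme compute $F:\mathbb R^s\to\mathbb R^s$. In polynomial time one can find $D$ and a list of half-spaces through $0$ in $\mathbb R^D$, with integer normals, whose projections, applied in order, send every $(y,y')$ to $(\kappa F(y),0)$. Here $\kappa>0$ is a constant. Any larger $D$ also works.*

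**Proof.** Projection onto $y_j=0$ *clears* coordinate $j$. Begin by clearing all coordinates after the first $s$. We keep each value of the scheme in its own coordinate, multiplied by a known power of two, which we call its *scale*.

If $y_j=0$, projection onto $y_j=\pm y_i$ turns $(y_i,0)$ into $(y_i/2,\pm y_i/2)$. This copies or negates a value. Clearing $y_j$ afterwards simply halves the scale of $y_i$. The other instructions are carried out as follows.

- For $\alpha/2$, copy $\alpha$ and double the recorded scale of the copy.
- For $\alpha_+$, copy $\alpha$ to a coordinate $j$ and project onto $y_j\ge0$.
- For $\alpha+\beta$, copy the values to coordinates $i$ and $j$, halve until their scales agree, project onto $y_i=y_j$, and clear one of the two.

At the end, copy the outputs to fresh coordinates, clear the first $s$ coordinates, and copy the outputs there. Equalize their scales by halving, and clear everything else.

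The largest absolute exponent of a scale grows by at most a constant per instruction or output. The list therefore has polynomial length. $\square$

Each pass through such a list shrinks the stored vector, but by homogeneity no information is lost. We use this to run a machine for exponentially many steps, with the stack encoding of Siegelmann and Sontag [21].

**Lemma 6.** *Fix a language in NEXPTIME. From a word one can construct in polynomial time a projection program such that, on the cube $Y=(2,0,\dots,0)+[-1,1]^D$, the first coordinate $\varphi(y)$ of $\Pi(y)$ has the following properties.*

(a) *If the word is not in the language, then $\varphi<0$ on $Y$.*

(b) *If it is in the language, then $\varphi>0$ on a subset of $Y$ of positive volume.*

*For a language in EXPTIME, the subset in (b) can be taken to be all of $Y$.*

**Proof.** Storing the two halves of a Turing machine tape on stacks, we obtain a machine for the language with two binary stacks. It reads one choice bit $\chi$ per step. All its computations reach an absorbing accepting or rejecting state within an exponential number $S$ of steps.

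Encode a stack $b_1b_2\cdots$, top first, by $\sigma=\sum_i(2b_i+1)4^{-i}$. Put $\operatorname{sat}(\alpha)=\alpha_+-(\alpha-1)_+$. Then $\operatorname{sat}(4\sigma)$ indicates that the stack is nonempty, and $\operatorname{sat}(4\sigma-2)$ is its top bit. Popping the stack and pushing a bit $b$ give, respectively,

$$4\sigma-2\operatorname{sat}(4\sigma-2)-\operatorname{sat}(4\sigma)\qquad\text{and}\qquad(\sigma+2b+1)/4.$$

For a bit $\beta$ and $\alpha\in[0,1]$ we have $\alpha\beta=(\alpha+\beta-1)_+$. Together with $1-\beta$, this provides Boolean operations and case distinctions.

Let the vector $c$ consist of the two stack codes and the indicators of the states. By the above, a scheme with access to the constant $1$ computes the next configuration $G(c,\chi)$. Choose an integer $\Lambda$, depending only on the machine, such that for all real arguments

$$\|G(c,\chi)-G(c',\chi')\|_\infty\le\Lambda\big(\|c-c'\|_\infty+|\chi-\chi'|\big).$$

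Start with the initial configuration, a real number $\omega$, and $\eta=0$. Repeat $S$ times:

$$\chi=\operatorname{sat}(4\omega-2),\quad\omega\leftarrow4\omega-2\chi-1,\quad c\leftarrow G(c,\chi),\quad\eta\leftarrow\Lambda\big(\eta+\chi-(2\chi-1)_+\big).$$

Then output $c_{\rm accept}-c_{\rm reject}-2\eta$.

The quantity $\chi-(2\chi-1)_+$ is the distance from $\chi$ to a nearest bit. Rounding every $\chi$ gives a true computation $\bar c$, and by induction $\|c-\bar c\|_\infty\le\eta$. If the word is not in the language, the output is therefore at most $-1$ for every $\omega$.

If the bits $\chi_1,\dots,\chi_S$ lead to acceptance, let $\omega$ lie in the interval

$$\sum_{i=1}^S(2\chi_i+1)4^{-i}+[0,4^{-S}]\ \subset\ [0,1].$$

Then exactly these bits are read, $\eta$ stays $0$, and the output is $1$. For a deterministic machine we use the constant $\chi=0$ instead, and the output is $\pm1$ independently of $\omega$.

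Let the first coordinate stand for the constant $1$ and the second for $\omega$. Initialization, one repetition, and writing the output into the first coordinate are then three schemes. Apply Lemma 5 to each and repeat the middle list $S$ times. A circuit of polynomial size indexes the resulting sequence.

On $Y$ we have $y_1\ge1$. By homogeneity, $\varphi(y)$ is a positive multiple of the output for $\omega=y_2/y_1$. This ratio lies in any given nondegenerate subinterval of $[0,1]$ on a subset of $Y$ of positive volume. $\square$

We say that a hardness statement holds *uniformly* if the reduction produces an instance with bounded $P$ and a cube $X$ such that all admissible runs from all points of $X$ give the same answer. In particular, one may then take $\bar\lambda=1$ and start at the center of $X$.

**Theorem 2.** *Given problem (1) with $Q=0$, a rational $x^0$ and a rational $\bar\lambda>0$, each of the following questions is EXPTIME-complete, and the hardness holds uniformly.*

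(a) *Is the first coordinate of the final point of ICDA positive?*

(b) *Is a given constraint active at some iterate $x^k$ with $k\ge1$?*

**Proof.** Lemma 1(b) gives membership. For hardness, take the program of Lemma 6 for a language in EXPTIME, and form (6) with $\varepsilon=0$ and $\bar y=(2,0,\dots,0)$. By Theorem 1(b), the final first coordinate is $\varphi(y^0)$. This proves (a).

For (b), append to the program the half-space $y_1\le0$ with a shutter of its own. Outside the last phase this shutter is open, and it is inactive because $\|y^k\|\le R<M$. In the last phase it remains inactive if $\varphi(y^0)<0$. If $\varphi(y^0)>0$, it is active when $c_k=0$. $\square$

The deciding coordinate in these instances is extremely small. A single negative eigenvalue turns its sign into the difference between a global and a nonglobal minimizer.

**Theorem 3.** *Consider problem (1) with $P$ bounded and $Q$ of rank one with an eigenvalue in $(-1,0)$, together with a rational cube $X$.*

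(a) *It is EXPTIME-hard to distinguish the case where every admissible run from $X$ stops at a global minimizer from the case where every such run stops at a local minimizer that is not global.*

(b) *For any fixed $\bar\lambda\ge1$, it is NEXPTIME-hard to decide whether ICDA, started at a uniformly random point of $X$, reaches a global minimizer with positive probability.*

**Proof.** Take the program of Lemma 6 and add a new last coordinate, now called $y_D$. Put the half-spaces $y_D\le0$ and $y_D\ge0$ before the program, and the half-spaces $y_1\le y_D$ and $y_D\le y_1$ after it. Form (6) with $\varepsilon=1/(8T+4)$ and $\bar y=(2,0,\dots,0)$. We follow an admissible run using Theorem 1(a).

In the first two phases only $y_D$ changes. The updates are, respectively,

$$y_D\leftarrow\min\Big\{\frac{y_D}{1-\varepsilon h},\,c_k\Big\}\qquad\text{and}\qquad y_D\leftarrow\max\Big\{\frac{y_D}{1-\varepsilon h},\,-c_k\Big\}.$$

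So $y_D\le0$ after the first phase and $y_D=0$ after the second.

In the phases of the original program the minimization separates. The coordinate $y_D$ stays $0$, and the others undergo the exact projections. Thus the last two phases begin with $y_D=0$ and $y_1=\varphi$, the value of Lemma 6 at the original coordinates of $y^0$.

The optimality conditions for a step in those two phases give, for some multiplier $\nu$,

$$(1-\varepsilon h)y_D^+=y_D-\nu,\qquad y_1^+=y_1+\nu,\qquad\nu\,(y_D^+-y_1^+)\ge0.$$

Suppose $y_1>0$ and $y_D\ge0$. If $\nu>0$, then $y_D^+\ge y_1^+>0$. If $\nu<0$, then $y_1^+\ge y_D^+>0$. If $\nu=0$, both signs are preserved. At some step the constraint $y_1\le y_D$ is enforced, so $y_D$ becomes positive and remains so.

The case $\varphi<0$ is symmetric. If $\varphi=0$, the conditions force $\nu=0$ throughout. In all cases $y_D^{\bar k}$ has the sign of $\varphi$.

For $k\ge\bar k$, solve (2) without the shutters. The problem separates, and its solution keeps $w=\Gamma(T)$, where all shutters are open. It is therefore the true step. This step divides $y_D$ by $1-\varepsilon h_k$, truncates it to $[-3R,4R]$, and changes nothing else. Since $\sum h_k=\infty$, the run stops with $y_D=4R$, $-3R$ or $0$, according as $\varphi$ is positive, negative or zero.

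The linear part of the objective is minimal at $\Gamma(T)$. Hence the first outcome is a global minimizer, the second is a local minimizer that is not global, and the third is not a global minimizer. Both claims now follow from Lemma 6. $\square$

For convex problems, Lemma 1(a) places approximate prediction in PSPACE. To match this bound we need a computation that hardly shrinks the stored vector. We use Barrington's permutation products [4], which Cai and Furst [6] applied to PSPACE. We realize the permutations by projecting onto slowly turning lines, a classical device also used by Kopecká and Müller [16].

**Lemma 7.** *From a quantified Boolean formula one can construct in polynomial time a projection program and $\bar y\in\mathbb Z^D$ with the following property. For all $y\in\bar y+[-1,1]^D$, the first coordinate of $\Pi(y)$ is at least $1$ if the formula is true, and at most $-1$ if it is false.*

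**Proof.** *Step 1: permutations.* Adding dummy variables, assume that the quantifier prefix is $\exists\forall\cdots\exists\forall$. The formula is then the root value of a complete binary tree of NAND gates, whose leaves evaluate the quantifier-free part.

There are two 5-cycles in $S_5$ whose commutator is a 5-cycle [4]. By conjugation, every 5-cycle is such a commutator. For a node $v$ and a 5-cycle $\pi$, we define a word $[v,\pi]$ over $S_5$ whose product is $\pi$ if $v$ is true and the identity otherwise. At a leaf it is a single letter. If $v$ has children $v_0,v_1$, choose 5-cycles with $\alpha\beta\alpha^{-1}\beta^{-1}=\pi^{-1}$ and put

$$[v,\pi]=[v_0,\alpha]\,[v_1,\beta]\,[v_0,\alpha^{-1}]\,[v_1,\beta^{-1}]\,\pi.$$

The product is the identity if both children are true, and $\pi$ otherwise. The root word has exponential length. Any specified letter is found in polynomial time by descending the tree.

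*Step 2: moves.* Let $D=6+\nu$, with $\nu$ chosen below. Put $B=2D+2$ and

$$\bar y=B(-1,1,1,1,1,0,\dots,0).$$

A *move* $i\to j$ transfers entry $i$ to a coordinate $j$ that is currently zero, leaving zero behind. The moves $i\to6$, $j\to i$, $6\to j$ exchange entries $i$ and $j$. Each letter is a product of at most four transpositions, so it takes twelve moves, some possibly idle.

Let $U$ be the total number of moves in the root word. Applied to $\bar y$, they leave $B$ in the first coordinate if the formula is true, and $-B$ otherwise.

*Step 3: turning lines.* Denote the last $\nu$ coordinates by $u_0,\dots,u_{\nu-1}$ and put $S=2^\nu$. For a move $i\to j$ we work in the coordinates $(y_i,y_j,u)$. For an integer $0\le s<S$ with binary digits $s_\mu$, the $\nu+1$ equations

$$Su_\mu=s_\mu(y_i+y_j)\quad(0\le\mu<\nu),\qquad y_j=\sum_\mu2^\mu u_\mu\tag{7}$$

define the line spanned by

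$$d_s=\big(1-s/S,\ s/S,\ s_0/S,\dots,s_{\nu-1}/S\big).$$

Let $d_S=(0,1,0,\dots,0)$, whose line is given by $y_i=0$ and $u=0$. All these lines together use only $O(\nu)$ distinct hyperplanes.

The vectors $d_s$ are nonnegative, with $\|d_s\|^2\ge\frac12$ and $\|d_s-d_{s-1}\|^2\le(\nu+2)/S^2$. The angle $\vartheta$ between consecutive ones therefore satisfies

$$\cos\vartheta\ge1-\sin^2\vartheta\ge1-2(\nu+2)/S^2.$$

Projecting $d_0$ successively onto the lines of $d_1,\dots,d_S$ gives $d_S$ times a factor between $1-2(\nu+2)/S$ and $1$. Choose $\nu=O(\log U)$ with $2(\nu+2)/2^\nu\le1/(4U)$. On the vectors of Step 2, these projections then perform a move with error at most $B/(4U)$.

*Step 4: sweeps.* Replace each projection onto a line by repeated sweeps of projections onto its $\nu+1$ hyperplanes. The component along the line does not change. Let $v$ and $v'$ be the orthogonal components before and after a sweep, and let $\delta_0,\dots,\delta_\nu$ be the lengths of its steps. Then $\|v'\|^2=\|v\|^2-\sum\delta_\mu^2$.

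The vector $v$ is within $\sum\delta_\mu$ of each hyperplane. Hoffman's bound gives $\|v\|\le H\sum\delta_\mu$, with one exponential $H$ for all the lines. Consequently

$$\|v'\|^2\le\Big(1-\frac1{(\nu+1)H^2}\Big)\|v\|^2.$$

A fixed exponential number of sweeps thus reproduces each line projection within $B/(4US)$ on vectors of norm at most $B$. Idle moves are filled with copies of $\Pi_0$. The whole sequence consists of nested loops of fixed lengths, so a circuit of polynomial size indexes it.

All the maps involved are nonexpansive, so errors at most add up. The error is at most $B/(2U)$ per move, and hence at most $B/2$ in total. Starting at $y$ instead of $\bar y$ adds at most $\sqrt D$. Since $B/2-\sqrt D\ge1$, the lemma follows. $\square$

**Theorem 4.** *Given problem (1) with $Q\succeq0$, a rational $x^0$ and a rational $\bar\lambda>0$, it is PSPACE-complete to distinguish whether the first coordinate of the limit of ICDA is at least $1$ or at most $-1$. The hardness holds uniformly and with $Q=0$.*

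**Proof.** Lemma 1(a) gives membership. Deciding quantified Boolean formulas is PSPACE-complete, so Lemma 7 and Theorem 1(b) give hardness. $\square$

## 5. Discussion and concluding remarks

Unlike NP-hardness or PSPACE-hardness, EXPTIME-hardness has unconditional consequences.

**Corollary 1.** *Let $\bar\lambda=1$. No deterministic polynomial-time algorithm answers either question of Theorem 2. No such algorithm finds a point within distance $1$ of the limit of ICDA for all bounded instances with $Q$ of rank one and $I+Q\succ0$.*

**Proof.** The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXPTIME}$ [18]. Apply Theorems 2 and 3(a), noting that in the latter the final value of $y_D$ is $4R$ or $-3R$, with $R\ge1$. $\square$

The results also cover unconstrained gradient descent.

**Corollary 2.** *For a rational polytope $P$ and a rational vector $f$, let*

$$F(x)=\min_{u\in P}\big\{f^Tu+\tfrac12\|u-x\|^2\big\}.$$

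*This function is convex with a 1-Lipschitz gradient, and its values and gradients are computable in polynomial time. Given $P$, $f$ and $x^0$, it is PSPACE-hard to approximate the limit of $x^{k+1}=x^k-\nabla F(x^k)$ within distance $1/2$.*

**Proof.** The function $F$ is a Moreau envelope, and $x-\nabla F(x)$ is the minimizer $u$ in its definition. The iteration is therefore (2) with $Q=0$ and $\lambda_k=1$, and Theorem 4 applies. $\square$

In every instance (6), a global minimizer is known in advance: take $w=\Gamma(T)$ and $y=(0,\dots,0,4R)$. The difficulty lies entirely in the behavior of the algorithm. Theorem 3 shows that the contrast observed in [22], between a cube on which restarts always succeed and one on which they never do, cannot in general be detected in polynomial time.

The authors of [22] also asked about choosing $\lambda$, and about optimizing the dual over $\lambda$ as well as $\sigma$. Any rule that keeps $\lambda_k$ in a fixed interval $[1,\lambda_{\max}]$ gives an admissible run, including dual optimization over that interval at every step. Such rules do not make the outcome easier to predict. Scaling the objective replaces the lower bound $1$ by any prescribed positive rational. Some lower bound is necessary, since the proof of Lemma 1 shows that a linear program is solved in one step when $\bar\lambda H\rho<1$.

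These are worst-case results, and the instances have exponentially large coefficients. Theorems 2 and 3 involve doubly exponentially small intermediate values, so they concern exact arithmetic and the exact stopping rule. Theorem 4, with $\bar\lambda=1$, survives rounding every step to polynomially many digits. For nonconvex problems we have proved only lower bounds, and the exact complexity of the questions in Theorem 3 remains open.
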